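\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Contractive Stochastic Approximation with Unequal\\ Update Frequencies: A Classification of the Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider stochastic approximation with iterate-dependent Markov noise that is contractive in some norm. We ask for which norms convergence survives when the coordinates are updated at prescribed, unequal frequencies. In dimension at least three we list all such absolute norms for every frequency vector, and all such norms when there are two distinct frequencies. They are $\ell_p$ sums whose exponent is a \emph{function on the frequency axis}. For these norms we prove a concentration bound from time $n_0$ on. For the others, a scheme built from linear contractions diverges. It follows that the frequencies tolerated by an absolute norm are described by linear equations, and that only the weighted $\ell_p$ norms tolerate all frequencies.
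\end{abstract}

\section{Introduction}

\citet{CBD} proved a concentration bound for stochastic approximation under a hypothesis that is natural for online learning. The law of the Markov noise may depend on the iterate, but each frozen law makes the averaged map a contraction, always with the same fixed point. Their theorem is stated for a general norm. To apply it to Q-learning, they use the max-norm to check that contraction survives when coordinates are updated unequally often. Which norms could take its place at given frequencies?

Sufficient conditions are well known. Weighted max-norms are treated by \citet{Tsitsiklis} and \citet{Qu}, and their block versions by, e.g., \citet{Feyz}. In the Euclidean case one reweights the norm by the inverse frequencies \citep{Iutzeler,Combettes}. The same computation works for $\ell_p$, and we regard that case as known. Another route is to equalize the rates by local clocks \citep{Borkar98,Yu}. Without them a particular algorithm can diverge, as \citet{Antrobius} show for differential TD learning. Recent general bounds \citep{Qian,Agrawal,ChenM} assume a contraction or a Liapunov function for the mean dynamics with the frequencies already included, so they do not decide the question. The classical converse of \citet{Chazan} concerns linear iterations under adversarial schedules and delays. We know of no earlier classification for prescribed frequencies.

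The answer contains more than the $\ell_p$ norms. Take
\begin{equation}\label{example}
\|x\|=\max\left(|x_1|+|x_2|,\ \tfrac12|x_1|+|x_3|\right)
\end{equation}
and update the coordinates with probabilities $\lambda_1,\lambda_2,\lambda_3$. We shall see that all schemes contractive in this norm converge if and only if $\lambda_2=(\lambda_1+\lambda_3)/2$. In general, the admissible norms are given by an explicit formula involving a measurable exponent $p(\tau)\in[1,\infty]$, where $\tau$ runs from the smallest frequency to the largest.

The proof borrows from several places. The alternative between a closed cycle and a potential is modelled on the treatment of thermodynamics by \citet{Cara}. For a smooth norm $N$, the resulting integrability condition is
$(\lambda_j-\lambda_k)\,\partial_iN\,\partial_{jk}N+\text{cyclic terms}=0$,
the dispersionless Hirota system \citep{Zakharevich,Dunajski}. We cannot assume smoothness. Instead we pass to the entropy function of the norm \citep{Lozanovskii,Odell}, in which the condition becomes linear, and separate variables in Jacobi's elliptic coordinates. Corollary \ref{cor-lp} is a dynamical counterpart of the characterization of $\ell_p$ by \citet{Bohnenblust}.

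Section \ref{sec-main} states the result and Section \ref{sec-proof} proves it. Sections \ref{sec-conseq} and \ref{sec-apps} give consequences and an application. Appendix A contains a martingale estimate, and Appendix B treats norms that are not absolute.

A norm is \emph{absolute} if it is unchanged by changing the sign of any coordinate. It is then non-decreasing in each $|x_i|$. We write $\PP_k$ for the probability simplex in $\R^k$, $\PP_k^\circ$ for its relative interior, and $\Ent(s)=-\sum_is_i\log s_i$. Exponentials, logarithms and quotients of vectors are taken componentwise. The constant $C$ may change from line to line.

\section{Main Result}\label{sec-main}

Fix a norm $\|\cdot\|$ on $\R^d$. From a deterministic $x_0$, run the iteration
\begin{equation}\label{iteration}
x_{n+1}=x_n+a(n)J_{n+1}\big(F(x_n,Y_n)-x_n+M_{n+1}(x_n)\big),\quad n\ge0,
\end{equation}
and let $\F_n$ be the history up to time $n$. We call this a \emph{contractive scheme} if the following hold.
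\begin{itemize}
\item $Y_n$ takes values in a finite set and $P(Y_{n+1}=j\mid\F_n)=p_{x_n}(j|Y_n)$. The kernel $p_w$ is Lipschitz in $w$ and irreducible, with stationary law $\pi_w$.
\item Each $F(\cdot,i)$ is Lipschitz. There are $\alpha\in(0,1)$ and $x^*$ such that, for every $w$, the map $\sum_i\pi_w(i)F(\cdot,i)$ is an $\alpha$-contraction with fixed point $x^*$.
\item $E[M_{n+1}(x_n)\mid\F_n]=0$ and $\|F(x_n,Y_n)+M_{n+1}(x_n)\|\le K+\alpha\|x_n\|$ for a constant $K$.
\item The stepsizes $a(n)\in(0,1]$ are non-increasing, $\sum_na(n)=\infty$ and $a(n)\log n\to0$.
\item $J_{n+1}$ is a random diagonal matrix of zeros and ones, independent of $(\F_n,Y_{n+1},M_{n+1})$, with mean $\Lambda=\mathrm{diag}(\lambda)$, where $\lambda\in(0,1]^d$.
\end{itemize}
For $J_n\equiv I$ this is the setting of \citet{CBD}, whose stepsizes satisfy our conditions after finitely many terms. The \emph{frequency vector} $\lambda$ is \emph{safe} for the norm if $x_n\to x^*$ a.s.\ for every contractive scheme with these frequencies.

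Let $\ell_1<\dots<\ell_r$ be the distinct entries of $\lambda$. \emph{Class} $g$ consists of the coordinates with frequency $\ell_g$. It spans a subspace $E_g$, and we write $x=x^1+\dots+x^r$ with $x^g\in E_g$. A \emph{profile} is a measurable function $m:[\ell_1,\ell_r]\to[0,1]$. For $s\in[0,\infty)^r$ and $z\in\R^r$, define
\begin{align}
H_m(s)&=\int_{\ell_1}^{\ell_r}m(\tau)\min\Bigg(\sum_{g:\ell_g<\tau}\frac{s_g}{\tau-\ell_g},\ \sum_{g:\ell_g>\tau}\frac{s_g}{\ell_g-\tau}\Bigg)d\tau,\label{Hm}\\
N_m(z)&=\max_{s\in\PP_r}\ e^{H_m(s)}\prod_g|z_g|^{s_g},\label{Nm}
\end{align}
where $N_m$ is extended by continuity to vectors with zero entries. We show below that $N_m$ is a norm, and that it is the $\ell_p$ norm when $m\equiv1/p$. Put $b_k(n)=\sum_{j=k}^na(j)$.

\begin{theorem}\label{main}
Let $d\ge3$, and suppose that the norm is absolute or that $r\le2$. Then $\lambda$ is safe if and only if, for some profile $m$,
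\begin{equation}\label{form}
\|x\|=N_m\big(\|x^1\|,\dots,\|x^r\|\big)\quad\forall\,x\in\R^d.
\end{equation}
More precisely:
\begin{enumerate}[(a)]
\item Suppose (\ref{form}) holds. Then every contractive scheme converges a.s. Moreover, for $0<\beta<(1-\alpha)\ell_1$ and $R>0$, there is $D>0$ such that for all $n_0\ge0$ and $\delta\in(0,1]$, on the event $\|x_{n_0}-x^*\|\le R$, the bound
\begin{equation}\label{conc}
\|x_n-x^*\|\le\frac{\ell_r}{\ell_1}\,e^{-\beta b_{n_0}(n-1)}\|x_{n_0}-x^*\|+\delta\quad\forall\,n\ge n_0
\end{equation}
holds with $\F_{n_0}$-conditional probability at least $1-2d\sum_{k\ge n_0}e^{-D\delta^2/a(k)}$.
\item Suppose (\ref{form}) fails for every $m$. Then there is a contractive scheme with $M_n\equiv0$, $x^*=0$ and $F(x,i)=G_ix$, each $G_i$ being a strict contraction, with the following property. For suitable $\bar x$ and $\epsilon,D>0$, if it is started at time $n_0$ from $x_{n_0}=\bar x$ and $Y_{n_0}\sim\pi_{\bar x}$, then
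\[
\|x_n\|\ge e^{\epsilon b_{n_0}(n-1)}\quad\forall\,n\ge n_0
\]
with probability at least $1-4\sum_{k\ge n_0}e^{-D/a(k)}$. This holds for all admissible stepsizes and every law of $J_n$ with mean $\Lambda$.
\end{enumerate}
\end{theorem}

Both probability bounds tend to one as $n_0\to\infty$, since $a(n)\log n\to0$. Starting at $n_0$ amounts to shifting the stepsizes, so (b) shows that $\lambda$ is not safe.

\medskip\noindent\textbf{Remark 1:} With $J_n\equiv I$, the scheme in (b) converges along every sample path. Its construction uses the dependence of the noise on the iterate, and its $\alpha$ may be close to one. We do not claim that (\ref{form}) is necessary within the smaller class of schemes with uncontrolled noise.

\section{Proof of the Main Theorem}\label{sec-proof}

We write $f'(x;v)$ for the one-sided directional derivative of a convex function $f$. It is the decreasing limit of continuous difference quotients. Hence it is upper semicontinuous, and a strict upper bound on it over a compact set of pairs $(x,v)$ also holds for the difference quotients with one sufficiently small step. We call this \emph{Dini's argument}. Other standard facts on convex functions are in \citet{Rockafellar}.

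\subsection{The norms $N_m$}

For $s\in(0,\infty)^r$, the function $\tau\mapsto\sum_gs_g/(\tau-\ell_g)$ decreases from $+\infty$ to $-\infty$ on each gap $(\ell_j,\ell_{j+1})$, so it has one zero $\tau_j$ there. For $s\in\PP_r^\circ$ it equals $\prod_j(\tau-\tau_j)/\prod_g(\tau-\ell_g)$. Taking residues,
\begin{equation}\label{elliptic}
s_g=\frac{\prod_j(\ell_g-\tau_j)}{\prod_{k\ne g}(\ell_g-\ell_k)},\qquad
\frac{\partial s_g}{\partial\tau_j}=\frac{s_g}{\tau_j-\ell_g}.
\end{equation}
Thus the \emph{elliptic coordinates} $(\tau_1,\dots,\tau_{r-1})$ map $\PP_r^\circ$ diffeomorphically onto the product of the gaps.

The minimum in (\ref{Hm}) is the second sum on $(\ell_j,\tau_j)$ and the first on $(\tau_j,\ell_{j+1})$. So the integrand is bounded and Lipschitz in $s$, locally in $(0,\infty)^r$ and uniformly in $\tau$. Differentiating with respect to $s_g$,
\begin{equation}\label{grad}
\partial_gH_m(s)=\sum_{j\ge g}\int_{\tau_j}^{\ell_{j+1}}\frac{m(\tau)\,d\tau}{\tau-\ell_g}+\sum_{j<g}\int_{\ell_j}^{\tau_j}\frac{m(\tau)\,d\tau}{\ell_g-\tau}.
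\end{equation}
This is valid for any bounded measurable $m$. For $m\equiv1$ it equals $-\log s_g$ on $\PP_r^\circ$, by (\ref{elliptic}). Euler's identity gives $H_1=\Ent$ there, and the same computation with fewer nodes covers the boundary. The Gibbs formula
\begin{equation}\label{gibbs}
\sum_gy_g=\max_{s\in\PP_r}e^{\Ent(s)}\prod_gy_g^{s_g},\quad y\in(0,\infty)^r,
\end{equation}
now shows that $N_{1/p}$ is the $\ell_p$ norm.

For any profile, $H_m$ is non-negative, concave and positively homogeneous. It is continuous on $\PP_r$, because $H_m$ and $H_{1-m}$ are lower semicontinuous by Fatou's lemma and their sum is $\Ent$.

\begin{lemma}\label{lem-norm}
$N_m(z)=\sup_{s\in\PP_r^\circ}\sum_ge^{-\partial_gH_{1-m}(s)}|z_g|$. In particular, $N_m$ is an absolute norm.
\end{lemma}
\begin{proof}
Let $z>0$, $s\in\PP_r^\circ$ and $f=e^{-\nabla H_{1-m}(s)}$. Concavity and homogeneity give $e^{H_{1-m}(s')}\prod_gf_g^{s'_g}\le1$ for $s'\in\PP_r$, with equality at $s'=s$. Apply (\ref{gibbs}) with $y_g=f_gz_g$ to get
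\[
e^{H_m(s)}\prod_gz_g^{s_g}\le\ip fz\le N_m(z).
\]
Take the supremum over $s$. Since $0<f_g\le1$, the result is a norm.
\end{proof}

The next lemma supplies a Liapunov function. It is a weighted norm of the same family, built on the reciprocal frequencies.

\begin{lemma}\label{lem-comp}
Suppose (\ref{form}) holds. There is a norm $\|\cdot\|_\circ$ with $(\ell_1/\ell_r)\|x\|\le\|x\|_\circ\le\|x\|$ such that, for $\alpha\in(0,1)$, $0<\beta<(1-\alpha)\ell_1$ and some $h\in(0,1]$,
\begin{equation}\label{drift}
\|u\|\le\alpha\|x\|\ \Longrightarrow\ \|x+h\Lambda(u-x)\|_\circ\le(1-\beta h)\|x\|_\circ.
\end{equation}
\end{lemma}
\begin{proof}
Let $L=\mathrm{diag}(\ell_1,\dots,\ell_r)$. Let $\widetilde H,\widetilde N$ be given by (\ref{Hm})--(\ref{Nm}) with the node $1/\ell_g$ attached to coordinate $g$ and with profile $m(1/\cdot)$. Put
\[
V(z)=\widetilde N(w_1z_1,\dots,w_rz_r),\qquad\log w_g=-\int_{\ell_1}^{\ell_g}\frac{m(\tau)}\tau\,d\tau.
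\]
The substitution $\tau\mapsto1/\tau$ gives $\widetilde H(s)=H_{m(\tau)/\tau}(Ls)$. For $s\in\PP_r^\circ$ let $Z=\sum_gs_g/\ell_g$ and $\hat s=L^{-1}s/Z$. From (\ref{grad}) and the identity $\frac{\ell_g}{\tau(\tau-\ell_g)}=\frac1{\tau-\ell_g}-\frac1\tau$ we obtain
\begin{equation}\label{shift}
\log w_g+\partial_g\widetilde H(\hat s)=\partial_gH_m(s)-\omega(s),\qquad
\omega(s):=\sum_j\int_{\tau_j}^{\ell_{j+1}}\frac{m(\tau)}\tau\,d\tau\in\Big[0,\log\frac{\ell_r}{\ell_1}\Big].
\end{equation}

Suppose first that $m\ge\eta>0$, and let $z>0$. Then $H_m=\eta\Ent+H_{m-\eta}$ is strictly concave on $\PP_r$, with infinite inward slope at the boundary. So the maximizer $s$ in (\ref{Nm}) is unique and interior. It is characterized by $\log z_g+\partial_gH_m(s)$ being independent of $g$, and this common value is $\log N_m(z)$. By (\ref{shift}), $\hat s$ is the maximizer defining $V(z)$, and $V(z)=e^{-\omega(s)}N_m(z)$. The envelope theorem gives $z_g\partial_g\log N_m=s_g$ and $z_g\partial_g\log V=\hat s_g$. Hence $L\nabla\log V=Z^{-1}\nabla\log N_m$, where $Z^{-1}\ge\ell_1$. Therefore
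\begin{equation}\label{infdrift}
\ip{\nabla V(z)}{L(z'-z)}\le-(1-\alpha)\ell_1V(z)\quad\text{whenever }N_m(z')\le\alpha N_m(z).
\end{equation}

For general $m$, use the profiles $\max(m,1/k)$. The associated norms converge, so $(\ell_1/\ell_r)N_m\le V\le N_m$ persists. By convexity their gradients converge wherever the limit is differentiable. Thus (\ref{infdrift}) holds for almost every $z>0$, and by sign symmetry for almost every $z$. Every subgradient of $V$ is a convex combination of limits of gradients at such points, so (\ref{infdrift}) holds for all subgradients at all $z\ne0$. In both limits one rescales $z'$ by factors tending to one in order to keep the constraint.

Dini's argument now gives $h\in(0,1]$ with $V(z+hL(z'-z))\le(1-\beta h)V(z)$ for all such pairs $z,z'$. Set $\|x\|_\circ=V(\|x^1\|,\dots,\|x^r\|)$. Take $z_g=\|x^g\|$ and $z_g'=\|u^g\|$. Then $\|x^g+h\ell_g(u^g-x^g)\|\le z_g+h\ell_g(z_g'-z_g)$, and (\ref{drift}) follows from the monotonicity of $V$.
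\end{proof}

\subsection{Norms without loops}

Write $N(x)=\|x\|$. Call a piecewise $C^1$ curve $\gamma$ \emph{descending} if
\[
N'(\gamma;\Lambda^{-1}\dot\gamma)<0
\]
everywhere, with both one-sided velocities used at corners. Such a curve avoids the origin. A \emph{loop} is a closed descending curve. We shall show that the absence of loops forces (\ref{form}), and that a loop yields the scheme in part (b).

In this subsection the norm is absolute and $d\ge2$. Put
\[
\phi(t)=\log\|e^t\|,\qquad H(s)=\inf\Big\{-\sum_is_i\log x_i:\ x>0,\ \|x\|\le1\Big\},\quad s\in[0,\infty)^d.
\]
The function $\phi$ is non-decreasing and satisfies $\phi(t+c\one)=\phi(t)+c$. It is convex by the arithmetic--geometric mean inequality. Thus its subgradients lie in $\PP_d$, and convex duality gives
\begin{equation}\label{legendre}
\phi(t)=\max_{s\in\PP_d}\big(\ip st+H(s)\big).
\end{equation}
The function $H$ is finite, concave and upper semicontinuous, hence continuous on $\PP_d$.

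For $s\in\PP_d^\circ$ the infimum defining $H(s)$ is attained at a unique point $x(s)$. Optimality gives $\sum_is_iy_i/x_i(s)\le1$ on the unit ball. For $s,s'\in\PP_d^\circ$, Jensen's inequality then yields
\[
\sum_is_i\log\frac{s_i'\,x_i(s)}{s_i\,x_i(s')}\le0,\quad\text{so}\quad
\Ent(s)-H(s)=\min_{s'}\sum_is_i\log\frac{x_i(s')}{s_i'}.
\]
Thus $\Ent-H$ is concave too. Being concave and locally semiconvex, $H$ has a locally Lipschitz gradient on $\PP_d^\circ$ and, by homogeneity, on $(0,\infty)^d$. This holds even if the norm is polyhedral.

Put $t(s)=\log x(s)=-\nabla H(s)$. For $s\in\PP_d^\circ$ we have $\phi(t(s))=0$ and $s\in\partial\phi(t(s))$. For almost every such $s$, the Jacobian $A$ of $t(\cdot)$ exists, is symmetric, and satisfies
\begin{equation}\label{hess}
As=0,\qquad0\le\ip v{Av}\le\sum_i\frac{v_i^2}{s_i}\quad\text{for }v\in\T:=\Big\{v:\sum_iv_i=0\Big\}.
\end{equation}
Define $B:\T\to\T$ by $Bv=\Lambda v-\ip\lambda vs$.

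\begin{lemma}\label{lem-commute}
If there is no loop, then for almost every $s\in\PP_d^\circ$,
\begin{equation}\label{commute}
\ip{Bv}{Av'}=\ip{Bv'}{Av}\quad\forall\,v,v'\in\T.
\end{equation}
\end{lemma}
\begin{proof}
For $s\in\PP_d$ let $Z=\sum_is_i/\lambda_i$ and $\hat s=\Lambda^{-1}s/Z\in\PP_d$. The exponential of the segment from $t$ to $t+v$ is descending if and only if $\ip{\hat s}v<0$ for all subgradients $s$ of $\phi$ on the segment. This holds, in particular, if all entries of $v$ are negative.

\emph{A potential.} Let $\psi(t)$ be the infimum of those $c$ for which $t-c\one$ can be reached from $0$ by a chain of such segments. Then $\psi(t)\le\max_it_i$. No point with positive entries can be reached, since the segment back to $0$ would complete a loop. So $\psi(t)\ge\min_it_i$.

Let $s$ range over the subgradients of $\phi$ on $[t,t+v]$, and let $c'>\max_s\ip{\hat s}v$. Subgradients are unchanged by translation along $\one$. So a chain ending at $t-c\one$ can be extended to $t+v-(c+c')\one$. Applying this also to the reversed segment, we get
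\begin{equation}\label{potential}
\min_s\ip{\hat s}v\le\psi(t+v)-\psi(t)\le\max_s\ip{\hat s}v.
\end{equation}
In particular, $\psi$ is Lipschitz.

\emph{Its derivatives.} Suppose that $\phi(t\pm hv)=\phi(t)+o(h)$, so that $\ip sv=0$ on $\partial\phi(t)$. We claim that
\begin{equation}\label{tangential}
\lim_{h\downarrow0}\frac{\psi(t+hv)-\psi(t)}h=\ip{\hat s}v\quad\text{for every }s\in\partial\phi(t).
\end{equation}
Let $s^0$ be an exposed point of $\partial\phi(t)$, that is, the unique maximizer there of some $\ip\cdot w$. Fix $\eta>0$ and let $s_h\in\partial\phi(t+h\eta w+h\vartheta_hv)$ with $\vartheta_h\in[0,1]$. Monotonicity gives $\ip{s_h-s^0}{\eta w+\vartheta_hv}\ge0$. Any limit point $s^1$ of $s_h$ as $h\downarrow0$ lies in $\partial\phi(t)$, so it satisfies $\ip{s^1-s^0}w\ge0$. Hence $s^1=s^0$. By (\ref{potential}),
\[
\psi(t+h\eta w+hv)-\psi(t+h\eta w)=h\ip{\hat s^0}v+o(h).
\]
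As $\psi$ is Lipschitz and $\eta$ is arbitrary, the limit in (\ref{tangential}) exists and equals $\ip{\hat s^0}v$. Call it $c$. The linear equation $\ip{\Lambda^{-1}s}{v-c\one}=0$ holds at all exposed points of $\partial\phi(t)$. By Straszewicz's theorem it holds on all of $\partial\phi(t)$, which proves the claim.

\emph{Closedness.} Since $\phi(t(s))\equiv0$, the claim applies at $t(s)$ to every direction in $A\T$, whenever $A$ exists. Thus the locally Lipschitz function $\psi\circ t$ on $\PP_d^\circ$ has differential $\sum_i\hat s_i\,dt_i$. Exterior differentiation in the sense of distributions gives $\sum_id\hat s_i\wedge dt_i=0$ almost everywhere. Direct differentiation shows that $d\hat s(Bv)=v/Z$. Evaluating the two-form at $(Bv,Bv')$ gives (\ref{commute}).
\end{proof}

\begin{lemma}\label{lem-solve}
If (\ref{commute}) holds almost everywhere, then (\ref{form}) holds for some profile.
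\end{lemma}
\begin{proof}
We may assume $r\ge2$. For $i$ in class $g$ write $s_i=S_g\sigma_i^g$, where $S\in\PP_r^\circ$ and $\sigma^g$ is a positive probability vector on that class. As coordinates on $\PP_d^\circ$, use the elliptic coordinates $\tau_j$ of $S$ together with the $\sigma^g$. They range over a product of convex sets. By (\ref{elliptic}),
\[
v^j:=\frac{\partial s}{\partial\tau_j}=\Big(\frac{s_i}{\tau_j-\lambda_i}\Big)_{1\le i\le d}.
\]
Variations of $\sigma^g$ span $\T_g:=\T\cap E_g$. We have $\Lambda v^j=\tau_jv^j-s$, and hence $Bv^j=\tau_jv^j$. Also $B=\ell_gI$ on $\T_g$. These eigenvalues are distinct, and the eigenspaces span $\T$.

The operator $B$ is symmetric for the form $\ip v{Av'}$ by hypothesis, and for the form $\sum_iv_iv_i'/s_i$ by inspection. So its eigenspaces are orthogonal for both. The vectors $Av^j$ and $v^j/s$ are therefore both perpendicular to the hyperplane spanned by $s$ and the other eigenspaces. Hence $Av^j=m_jv^j/s$ for a measurable scalar $m_j$, and $0\le m_j\le1$ by (\ref{hess}). That is,
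\begin{equation}\label{separated}
\frac{\partial t_i}{\partial\tau_j}=\frac{m_j}{\tau_j-\lambda_i}\quad\text{a.e., for all }i,j.
\end{equation}

For $v\in\T_g$, the vector $Av$ is perpendicular to $s,v^1,\dots,v^{r-1}$ and to each $\T_k$ with $k\ne g$. The first $r$ of these vectors span the restrictions of $s$ to the classes. So $Av\in E_g$. Thus $t_i$ does not depend on $\sigma^g$ when $i$ is outside class $g$. Using such an $i$ in (\ref{separated}), we see that no $m_j$ depends on any $\sigma^g$.

For $j\ne k$, equality of mixed distributional derivatives in (\ref{separated}) gives
\[
\frac1{\tau_j-\ell_g}\frac{\partial m_j}{\partial\tau_k}=\frac1{\tau_k-\ell_g}\frac{\partial m_k}{\partial\tau_j},\qquad g=1,2.
\]
The determinant of this system is a smooth, nowhere vanishing Cauchy determinant, so $\partial m_j/\partial\tau_k=0$. Thus $m_j$ depends on $\tau_j$ alone. The gaps are disjoint, so $m_j=m(\tau_j)$ for one profile $m$.

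Comparing (\ref{separated}) with (\ref{grad}), we find that for $i$ in class $g$ the function $t_i+\partial_gH_m(S)$ depends only on $\sigma^g$. Multiply by $-s_i$ and sum. By Euler's identity,
\[
H(s)=H_m(S)+\sum_gS_gh_g(\sigma^g)
\]
for some functions $h_g$. Let $S$ tend to the $g$th vertex. Since $0\le H_m\le\Ent$, we get $h_g(\sigma^g)=H(\sigma^g)$. Now insert this in (\ref{legendre}) with $t=\log x$, $x>0$. Maximizing over $\sigma^g$ gives $\log\|x^g\|$, by (\ref{legendre}) for the norm restricted to $E_g$. Maximizing over $S$ then gives (\ref{form}). Sign symmetry and continuity extend it to all $x$.
\end{proof}

When $d=2$, the space $\T$ is a line and (\ref{commute}) holds automatically. Hence, for any $\ell_1<\ell_2$, \emph{every absolute norm on $\R^2$ whose coordinate vectors have norm one is some $N_m$}.

\subsection{Concentration and divergence}

\begin{proof}[Proof of Theorem \ref{main}(a)]
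Let $\bar F(x)=\sum_i\pi_x(i)F(x,i)$, so that $\|\bar F(x)-x^*\|\le\alpha\|x-x^*\|$. Take $h$ from Lemma \ref{lem-comp}. The map $U(x)=x+h\Lambda(\bar F(x)-x)$ satisfies $\|U(x)-x^*\|_\circ\le(1-\beta h)\|x-x^*\|_\circ$.

We may assume $a(n_0)\le c\delta$ for a small constant $c\le h$, since otherwise the probability bound is vacuous once $D\le c\log2$. Define $\xi_{n+1}$ and $w_n$ by $w_{n_0}=0$ and
\begin{align*}
x_{n+1}&=\big(1-a(n)/h\big)x_n+\big(a(n)/h\big)U(x_n)+a(n)\xi_{n+1},\\
w_{n+1}&=\big(1-a(n)/h\big)w_n+a(n)\xi_{n+1}.
\end{align*}
Subtracting the filtered noise, as in \citet{Tsitsiklis}, we see that $y_n=\|x_n-w_n-x^*\|_\circ$ satisfies
$y_{n+1}\le(1-\beta a(n))y_n+(a(n)/h)\|w_n\|_\circ$. Therefore
\begin{equation}\label{pathwise}
\|x_n-x^*\|\le\frac{\ell_r}{\ell_1}e^{-\beta b_{n_0}(n-1)}\|x_{n_0}-x^*\|+C\max_{n_0\le k\le n}\|w_k\|_\infty.
\end{equation}
Let $\nu$ be the first $n\ge n_0$ with $\|x_n-x^*\|>R\ell_r/\ell_1+1$. Up to and including time $\nu$, the iterates lie in a fixed compact set.

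Following \citet{CBD}, let $W$ solve the Poisson equation
\[
W(x,i)-\sum_jp_x(j|i)W(x,j)=\Lambda\big(F(x,i)-\bar F(x)\big),\qquad W(x,i_0)=0,
\]
for a fixed state $i_0$. Both $\pi_x$ and $W(x,\cdot)$ solve nonsingular linear systems with locally Lipschitz coefficients, so they are locally Lipschitz. For $n<\nu$ it follows that
\[
\xi_{n+1}=\Delta_{n+1}+W(x_n,Y_n)-W(x_{n+1},Y_{n+1})+O(a(n)).
\]
Here $\Delta_{n+1}$ is $\xi_{n+1}+W(x_n,Y_{n+1})$ minus its conditional mean given $\F_n$, and is bounded. Set $\Delta_{n+1}=0$ for $n\ge\nu$, and apply Lemma \ref{lem-mart}(i) to each coordinate. Sum the telescoping terms by parts. Outside an event of probability at most $2d\sum_{k\ge n_0}e^{-\eta^2/(Ca(k))}$, we obtain
\[
\Big\|\sum_{j=k}^na(j)\xi_{j+1}\Big\|_\infty\le\big(\eta+Ca(n_0)\big)\big(1+b_k(n)\big),\qquad n_0\le k\le n<\nu.
\]
Lemma \ref{lem-mart}(ii) gives $\|w_n\|_\infty\le2(\eta+Ca(n_0))$ for $n\le\nu$. With $\eta=c\delta$ and $c$ small, the last term of (\ref{pathwise}) is at most $\delta$ for $n\le\nu$. Hence $\nu=\infty$ and (\ref{conc}) holds.

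For a.s.\ convergence it now suffices to show that $\{x_n\}$ is tight, since we can then let $n_0\to\infty$, $R\to\infty$ and $\delta\to0$ in turn. Approximate $\|\cdot\|_\circ$ by a norm that is smooth away from the origin and satisfies (\ref{drift}) with $\beta/2$ in place of $\beta$. Its square $\Psi$ has a Lipschitz gradient. By convexity, $\ip{\nabla\Psi(x)}{\Lambda(u-x)}\le-\frac\beta2\Psi(x)$ when $\|u\|\le\alpha\|x\|$.

Conditional expectation in the growth assumption gives $\|F(x_n,Y_n)\|\le K+\alpha\|x_n\|$. So $F(x_n,Y_n)$ lies within distance $K$ of such a $u$, and
\[
E[\Psi(x_{n+1})\mid\F_n]\le\big(1-\tfrac\beta2a(n)\big)\Psi(x_n)+Ca(n)\sqrt{\Psi(x_n)}+Ca(n)^2\big(1+\Psi(x_n)\big).
\]
For large $n$ this is at most $(1-\frac\beta4a(n))\Psi(x_n)+Ca(n)$. Hence $\sup_nE\Psi(x_n)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Since (\ref{form}) fails, $r\ge2$. There is a loop $\gamma$, by Lemmas \ref{lem-commute} and \ref{lem-solve} if the norm is absolute, and by Lemma \ref{lem-two} in Appendix B if $r=2$.

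\emph{An expanding spiral.} Traverse $\gamma$ periodically and slowly enough, with period $T$. By Dini's argument there is then $\alpha'<1$ such that
\begin{equation}\label{spiral}
\sup\frac{\|\gamma+\Lambda^{-1}\dot\gamma\|}{\|\gamma\|}<\alpha'.
\end{equation}
Convexity of the norm shows that a sufficiently fine mollification preserves (\ref{spiral}). So does multiplication of $\gamma(\vartheta)$ by $e^{2\epsilon\vartheta}$ for small $\epsilon>0$. We may thus take $\gamma$ smooth with $\gamma(\vartheta+T)=c\gamma(\vartheta)$, where $c=e^{2\epsilon T}$.

The curve is closed in the compact orientable manifold obtained from $\R^d\setminus\{0\}$ by identifying $x$ with $cx$. As $d\ge3$, a $C^1$-small perturbation makes it embedded there \citep[Chapter 2]{Hirsch}, and this preserves (\ref{spiral}). Its normal bundle is trivial by orientability. Lifting a tubular neighborhood, we get smooth coordinates $(\vartheta,\zeta)\in\R\times\R^{d-1}$ on a neighborhood of the spiral. In these coordinates $\gamma(\vartheta)$ is $(\vartheta,0)$, and multiplication by $c$ is $(\vartheta,\zeta)\mapsto(\vartheta+T,\zeta)$.

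Let $v$ be the vector field $\dot\vartheta=1$, $\dot\zeta=-\zeta$, and put $u(x)=x+\Lambda^{-1}v(x)$. By (\ref{spiral}), after rescaling $\zeta$ we have $\|u(x)\|<\alpha'\|x\|$ wherever $\|\zeta\|_2\le3$. Multiply $u$ by a smooth cutoff in $\zeta$, with values in $[0,1]$, that equals one on $\mathcal K:=\{\|\zeta\|_2\le1\}$ and zero for $\|\zeta\|_2\ge2$. Extend it by zero. Then $u$ is smooth on $\R^d\setminus\{0\}$ and
\[
\|u(x)\|<\alpha'\|x\|,\qquad u(cx)=cu(x),\qquad\Lambda(u(x)-x)=v(x)\ \text{ on }\mathcal K.
\]

\emph{The noise.} Fix $\alpha\in(\alpha',1)$. Choose finitely many matrices $G_i$ of operator norm at most $\alpha$ whose convex hull contains all matrices of norm at most $\alpha'$. By the Hahn--Banach theorem, the convex hull of the points $G_ix$ contains the ball of radius $\alpha'\|x\|$. So it has $u(x)$ in its interior. The function
\[
y\mapsto\log\sum_ie^{\ip y{G_ix}}-\ip y{u(x)}
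\]
is therefore coercive with positive definite Hessian. Its minimizer $y(x)$ is smooth in $x$. The probability vector $\pi_x(i)\propto e^{\ip{y(x)}{G_ix}}$ is positive and satisfies $\sum_i\pi_x(i)G_ix=u(x)$ and $\pi_{cx}=\pi_x$.

Inside $\{\|x\|<1\}$, interpolate $\pi_x$ smoothly so that it is uniform near the origin. It is then globally Lipschitz, with gradient $O(1/\|x\|)$. The choices $p_x(j|i)=\pi_x(j)$, $F(x,i)=G_ix$ and $M_n\equiv0$ define a contractive scheme with $x^*=0$.

\emph{Escape.} As before we may assume that $a(n_0)$ is small. Let $\nu$ be the exit time from $\mathcal K\cap\{\|x\|\ge1\}$, and let $\mathcal G_n$ be generated by $x_k$, $k\le n$, and $Y_k$, $k<n$. Always $\|x_{n+1}-x_n\|\le Ca(n)\|x_n\|$. Given $\mathcal G_n$, the law of $Y_n$ is $\pi_{x_{n-1}}=\pi_{x_n}+O(a(n_0))$, or exactly $\pi_{x_n}$ if $n=n_0$. So for $n<\nu$,
\[
E[x_{n+1}-x_n\mid\mathcal G_n]=a(n)\big(v(x_n)+O(a(n_0)\|x_n\|)\big).
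\]
Let $\Phi=\|\zeta\|_2^2$ and $Q=2\epsilon\vartheta$. By scale invariance, their first and second derivatives near $\mathcal K$ are $O(\|x\|^{-1})$ and $O(\|x\|^{-2})$. Also $|Q(x)-\log\|x\||\le C_0$ on $\mathcal K$. Taylor's formula gives, for $n<\nu$,
\begin{align*}
\Phi(x_{n+1})&=(1-2a(n))\Phi(x_n)+a(n)\big(\Delta_{n+1}+O(a(n_0))\big),\\
Q(x_{n+1})&=Q(x_n)+a(n)\big(2\epsilon+\Delta_{n+1}'+O(a(n_0))\big),
\end{align*}
with bounded $\mathcal G_n$-martingale differences $\Delta,\Delta'$, which we set to zero after $\nu$.

Choose $\bar x$ on the spiral with $Q(\bar x)\ge C_0+1$. Apply Lemma \ref{lem-mart} to both sequences with a small constant $\eta$. With the probability claimed in (b), for all $n\le\nu$,
\[
\Phi(x_n)\le1,\qquad Q(x_n)\ge C_0+\epsilon b_{n_0}(n-1).
\]
Hence $\nu=\infty$ and $\|x_n\|\ge e^{\epsilon b_{n_0}(n-1)}$ for all $n\ge n_0$.
\end{proof}

\section{Some Consequences}\label{sec-conseq}

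We now fix the norm and vary the frequencies. Let $d\ge3$.

\begin{corollary}\label{cor-linear}
For an absolute norm, the safe frequency vectors form a set $\mathcal L\cap(0,1]^d$, where $\mathcal L$ is a linear subspace containing $\one$. Moreover, $\mathcal L=\R^d$ if and only if the norm is a weighted $\ell_p$ norm, $1\le p\le\infty$.
\end{corollary}
\begin{proof}
Section \ref{sec-proof} shows that safety, the absence of loops, (\ref{commute}) and (\ref{form}) are equivalent. Let $\mathcal L$ consist of all $\lambda\in\R^d$ for which (\ref{commute}) holds a.e. It is a subspace because $B$ is linear in $\lambda$, and it contains $\one$. A weighted $\ell_p$ norm satisfies (\ref{form}) with $m\equiv1/p$ for every frequency vector.

Conversely, suppose $\mathcal L=\R^d$. For the coordinate vector $\lambda=e_k$ we have $Bv=v_k(e_k-s)$, so (\ref{commute}) reads $v_k(Av')_k=v_k'(Av)_k$. Thus $t_k$ depends only on $s_k$. Since $\ip s{Av}=0$ on $\T$, the number $s_kt_k'(s_k)$ is independent of $k$ for almost every $s$. As $d\ge3$, any two coordinates of $s$ range over an open triangle, so this number is a constant. By (\ref{hess}) it equals $1/p$ for some $p\in[1,\infty]$. Then $H-\Ent/p$ is linear on $\PP_d$, and (\ref{legendre}) and (\ref{gibbs}) identify the norm.
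\end{proof}

For an absolute norm, then, a mixture of safe sampling rules is safe. So is the rule that updates exactly the coordinates a safe rule leaves out, provided its frequencies are positive. On the other hand, unless the norm is a weighted $\ell_p$ norm, almost every frequency vector is unsafe.

\begin{corollary}\label{cor-lp}
An arbitrary norm is safe for all frequency vectors if and only if it is a weighted $\ell_p$ norm. For any other norm there is a coordinate $k$ such that Theorem \ref{main}(b) applies whenever the other coordinates share one frequency and $k$ has a different one, however close.
\end{corollary}
\begin{proof}
Weighted $\ell_p$ norms are covered by Corollary \ref{cor-linear}. Suppose that for each $k$ some frequency vector of the stated kind is safe. By Theorem \ref{main} with $r=2$, the norm is unchanged by changing the sign of coordinate $k$. So it is absolute. The space $\mathcal L$ then contains $\one$ and every $e_k$, and Corollary \ref{cor-linear} applies.
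\end{proof}

\noindent\textbf{Remark 2:} Let $d=r=3$, with $m=1$ on $(\ell_1,\ell_2)$ and $m=0$ on $(\ell_2,\ell_3)$. By (\ref{grad}), the coefficient vector in Lemma \ref{lem-norm} is
$\big(\frac{\tau_2-\ell_1}{\ell_3-\ell_1},\frac{\tau_2-\ell_2}{\ell_3-\ell_2},\frac{\ell_3-\tau_2}{\ell_3-\ell_2}\big)$.
It is affine in $\tau_2$, so
\[
N_m(z)=\max\Big(|z_1|+|z_2|,\ \frac{\ell_2-\ell_1}{\ell_3-\ell_1}|z_1|+|z_3|\Big).
\]
For the norm (\ref{example}), $\mathcal L$ is therefore a proper subspace containing $(1,1,1)$ and $(1,2,3)$. It is the plane $2\lambda_2=\lambda_1+\lambda_3$, as claimed in the introduction.

\medskip\noindent\textbf{Remark 3:} These characterizations of $\ell_p$ need $d\ge3$. The proof of Theorem \ref{main}(a) works in every dimension, so by the observation after Lemma \ref{lem-solve}, every absolute norm in the plane is safe for all frequencies.

\section{An Application to Reinforcement Learning}\label{sec-apps}

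Suppose each state $i$ carries a vector $x(i,\cdot)$ of values, as in policy evaluation with several costs or in categorical distributional learning. Contraction is then naturally measured in a mixed norm
\[
\|x\|=\big\|\big(\|x(i,\cdot)\|_p\big)_i\big\|_q,
\]
often with $q=\infty$ and $p\in\{1,2\}$. Let the entry $(i,k)$ be updated with frequency $\lambda(i,k)$.

\begin{corollary}
Suppose $p\ne q$, and that there are at least two states and two components. Then $\lambda$ is safe if and only if $\lambda(i,k)$ does not depend on $k$. In that case (\ref{conc}) applies to every contractive scheme.
\end{corollary}
\begin{proof}
If $\lambda(i,k)$ does not depend on $k$, then (\ref{form}) holds with $m\equiv1/q$. Conversely, the absence of loops, and hence safety, passes to three-dimensional coordinate subspaces. Take two components of one state and one component of another. The restricted norm is $\|(\|(x_1,x_2)\|_p,x_3)\|_q$. Its space $\mathcal L$ contains the plane $\lambda_1=\lambda_2$ and is proper by Corollary \ref{cor-linear}. So it equals that plane.
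\end{proof}

States may thus be sampled as unevenly as one likes. If components within a state are sampled unevenly, a particular algorithm may still converge, but its proof must use more than the hypotheses of Section \ref{sec-main}.

\section{Conclusions}

One case of the classification is left open: norms that are not absolute, when there are three or more distinct frequencies. There (\ref{form}) is still sufficient, but we have not proved it necessary. It would also be useful to compute the smallest contraction factor at which a given unsafe frequency vector permits divergence, and to find the corresponding classification for uncontrolled noise.

\appendix
\section{Appendix A: A Martingale Estimate}

\begin{lemma}\label{lem-mart}
Let $\eta>0$.
\begin{enumerate}[(i)]
\item Let $\{\Delta_n\}$ be real martingale differences with $|\Delta_n|\le K_0$. With probability at least $1-2\sum_{k\ge n_0}e^{-2\eta^2/(K_0^2a(k))}$, for all $n\ge k\ge n_0$,
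\begin{equation}\label{good}
\Big|\sum_{j=k}^na(j)\Delta_{j+1}\Big|\le\eta\big(1+b_k(n)\big).
\end{equation}
\item Let real numbers $\Delta_j$ satisfy (\ref{good}) for a given $n$ and all $k\in[n_0,n]$. Let $w_{n_0}=0$ and $w_{j+1}=(1-ca(j))w_j+a(j)\Delta_{j+1}$, where $0<ca(n_0)\le1$. Then $|w_{n+1}|\le\eta(1+1/c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $k$ and put $\kappa=2\eta/(K_0^2a(k))$. By Hoeffding's lemma and the monotonicity of the stepsizes, $\exp\big(\kappa\sum_{j=k}^na(j)(\pm\Delta_{j+1}-\eta)\big)$ is a supermartingale for either sign. It ever exceeds $e^{\kappa\eta}$ with probability at most $e^{-\kappa\eta}$. Sum over $k$ and the two signs.

(ii) The weights $\chi_j=\prod_{i=j+1}^n(1-ca(i))$ increase to $\chi_n=1$. So $\chi_j=\sum_{k=n_0}^j\omega_k$ for a probability vector $\omega$, and $w_{n+1}=\sum_k\omega_k\sum_{j=k}^na(j)\Delta_{j+1}$. Hence $|w_{n+1}|\le\eta(1+\sum_j\chi_ja(j))\le\eta(1+1/c)$.
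\end{proof}

\section{Appendix B: Two Frequencies and an Arbitrary Norm}

\begin{lemma}\label{lem-two}
If $d\ge3$, $r=2$ and there is no loop, then (\ref{form}) holds.
\end{lemma}
\begin{proof}
Let $E$ be a class subspace of dimension at least two, and let $e$ be a unit vector in the other one. On $\R e\oplus E$, the matrix $\Lambda^{-1}$ is a positive multiple of the map $te+y\mapsto\mu te+y$, where $\mu\ne1$.

\emph{Moving within a slice.} Fix $t$ and put $f(y)=\|te+y\|$ for $y\in E$. A segment in this slice with direction $v$ is descending exactly when $f'(\cdot;v)<0$ on it. We claim that if $f(y)>f(y')>\min f$, then a chain of such segments leads from $y$ to $y'$.

Let $\mathcal A$ be the closure of the set of points reachable from $y$, including $y$. It is a compact subset of $\mathcal C=\{f\le f(y)\}$. If $z\in\mathcal A$ and $f'(z;v)<0$, upper semicontinuity gives $z+hv\in\mathcal A$ for small $h>0$. For nonzero $b\in E$, let $z(b)$ be any maximizer of $\ip b\cdot$ on $\mathcal A$. Then $f'(z(b);v)<0$ implies $\ip bv\le0$. By separation, $\partial f(z(b))$ contains a non-negative multiple of $b$.

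Divide a segment $[b,b']$ that avoids the origin into $k$ equal parts, at points $b_j$, and put $z_j=z(b_j)$. The subgradients of $f$ are bounded, so
\[
f(z_j)-f(z_{j+1})\le C\ip{b_j}{z_j-z_{j+1}}\le C\ip{b_j-b_{j+1}}{z_j-z_{j+1}}=\frac Ck\ip{b'-b}{z_{j+1}-z_j}.
\]
Sum over $j$, let $k\to\infty$, and exchange $b$ and $b'$. This gives $f(z(b))=f(z(b'))$. Since $\dim E\ge2$, the value $f(z(b))$ is independent of $b$. Taking $b\in\partial f(y)$ and $z(b)=y$ shows that it is $f(y)$. So the multiple of $b$ above is positive, and $z(b)$ maximizes $\ip b\cdot$ on all of $\mathcal C$.

Let $f$ be differentiable at $w$, with $\min f<f(w)<f(y)$, and put $b=\nabla f(w)$. As $w$ is interior to $\mathcal C$, some reachable $z$ near $z(b)$ has $\ip b{w-z}<0$. By convexity the segment from $z$ to $w$ is descending, so $w$ is reachable. Finally, take such a $w$ close to $y'+h(y'-y_0)$, where $y_0$ minimizes $f$ and $h>0$ is small. Then $f'(y';y'-w)<0$, so the segment from $w$ to $y'$ is descending. This proves the claim.

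\emph{Comparing two planes.} For a unit vector $y\in E$ and $|t|<1$, define $\rho_y(t)>0$ by $\|te+\rho_y(t)y\|=1$. This function is concave and $\rho_y(0)=1$. Where it is differentiable, the norm restricted to the plane of $e$ and $y$ is differentiable at $x=te+\rho_y(t)y$. Let $q\in[-1,1]$ be its derivative there in the direction $e$. By Euler's identity, its derivative in the direction $\rho_y(t)y$ is $1-qt>0$. Hence $(\log\rho_y)'(t)=-q/(1-qt)$.

Let $x',q'$ correspond to another unit vector $y'\in E$ at a common point $t$ of differentiability, and suppose $q\ne q'$. Let $w,w'$ be the multiples of $y,y'$ along which the norm has derivative one at $x,x'$ respectively. Choose $\kappa$ with $(1-\mu)\kappa(q-q')=4$, and put
\[
v=\kappa e-(\mu\kappa q+1)w,\qquad v'=-\kappa e+(\mu\kappa q'-1)w'.
\]
Both $N'(x;\Lambda^{-1}v)$ and $N'(x';\Lambda^{-1}v')$ are negative. For small $h>0$ consider the cycle
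\[
x\ \to\ x+hv\ \to\ x'+h(w'-v')\ \to\ x'+hw'\ \to\ x.
\]
The first and third moves are descending segments. Up to $o(h)$, the four points have norms
\[
1,\qquad1+h\big((1-\mu)\kappa q-1\big),\qquad1+h\big((1-\mu)\kappa q'+2\big),\qquad1+h.
\]
So each of the second and fourth moves strictly lowers the norm within one slice. The minimum on that slice is at most $|t|+O(h)$, which is below all four norms. The claim supplies descending chains for these moves, and we have a loop. This contradiction shows that $q=q'$. Therefore $\rho_y=\rho$ does not depend on $y$. It is even, because $\rho_y(t)=\rho_{-y}(-t)$.

\emph{Conclusion.} The unit ball of $\R e\oplus E$ lies in $\{|t|\le1\}$. Indeed, suppose it contained $t_1e+y_1$ with $t_1>1$. Then $y_1\ne0$, and convexity would bound $\rho$ away from zero on $[0,1)$. The ball would contain $e-\eta y_1$ for a small $\eta>0$, and so, by convexity, a multiple of $e$ beyond $e$. This is impossible.

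The ball is thus the closure of $\{te+y:|t|<1,\ \|y\|\le\rho(t)\}$, and $\|te+y\|$ depends only on $|t|$ and $\|y\|$. If the other class also has dimension at least two, exchange the roles of the classes. In either case $\|x\|$ is a function of $(\|x^1\|,\|x^2\|)$. That function is an absolute norm on $\R^2$ whose coordinate vectors have norm one. By the observation after Lemma \ref{lem-solve}, it is some $N_m$.
\end{proof}

\end{document}
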